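# On the One-Dimensionality of Case-Based Learning from Random Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based classifier consists of labeled cases and a similarity measure. Globig, Jantke, Lange, and Sakakibara showed that every indexable class of languages admits a measure under which two cases represent each member. These cases are hand-picked code words. We ask what the best measure for a class achieves when the case base is a random sample from an unknown distribution.

It achieves about as much as distance on a line. For every measure without ties, symmetric or not, the strings can be placed on a line so that the worst-case expected error grows by a factor of at most 96, simultaneously for all languages and all sample sizes. Hence, a class is learnable with respect to some such measure iff its members are unions of boundedly many intervals of one linear order. For classes closed under complement, this characterization holds for arbitrary measures. In general, ties add power: on $n$ strings, their largest possible advantage over a line is $\Theta(\log n)$. Finally, we show that the line cannot always be chosen computable, and we apply the results to containment decision lists.

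## 1 Introduction

The designer of a case-based system is free to put knowledge about the targets into the similarity measure. The reach of this freedom was explored in [GJLS97], where a measure need not be symmetric or satisfy any triangle inequality. For every indexable class, one fixed measure represents each member by two cases and supports learning in the limit. The construction assigns languages to code words, and the learner waits for the right code word to arrive. As [GJLS97] points out, such freedom permits encodings far removed from the intuition behind case-based reasoning.

How much of this power is left when the learner simply keeps the cases it happens to see? We consider the learner that stores a whole random sample, as the algorithm IB1 of [AKA91] does, and we require a small error under every distribution. The measure may be tailored to the target class in any way. Which classes become learnable, and from how many cases?

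Most analyses of nearest neighbor learning start from a given measure. Error bounds under geometric assumptions can be found in [AKA91] and [GKK14], for instance. Griffiths and Bridge [GB95] formalize case-based learning with a fixed measure in the PAC model, characterize its consistency, and find it less than optimal on a particular concept space. Baxter [Bax97] derives a measure from a prior distribution over targets. The number of freely chosen Euclidean prototypes needed to represent a function is studied in [Ant26] and the work cited there. We know of no earlier determination of the distribution-free optimum over all measures.

We show that a line is essentially optimal. Consequently, the optimum is governed by the crossing number of spanning paths, a parameter from range searching (cf. [CW89], and [DK26] for recent work). The closest earlier idea is due to Herbster, Lever, and Pontil [HLP09] (cf. also [CGVZ13]). They turn an undirected graph into a path and predict by nearest neighbors on it, with a mistake bound in terms of the cut size in the graph. In our setting no graph is given. The line has to compete with the actual error of an arbitrary asymmetric measure, and the loss must be independent of the size of the domain in order to say anything about $\Sigma^*$.

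One detail of the semantics in [GJLS97] turns out to matter: a tie between a positive and a negative case is won by the negative one. This convention makes some classes learnable that are not learnable on any line, and we determine the order of the largest possible gain.

Section 2 fixes the model. Section 3 contains the reduction to a line and the resulting characterization. Ties are treated in Section 4 and computability in Section 5. Section 6 deals with containment decision lists, and Section 7 states what remains open.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$ and a **domain** $X\subseteq\Sigma^*$ with at least two elements. A language is a set $L\subseteq X$, and $\bar L=X\setminus L$. We call $L$ **proper** if $\emptyset\ne L\ne X$. The language $L$ **separates** two strings, or **cuts** the edge between them, if it contains exactly one of them. A set is **pure** if it lies in $L$ or in $\bar L$, and **mixed** otherwise. Logarithms are binary, and $\max\emptyset=0$.

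A **similarity measure** is a function $\sigma:X\times X\to\mathbb Q\cap[0,1]$, where $\sigma(w,u)$ is the similarity of the stored string $w$ to the query $u$. Unlike [GJLS97], we require computability only where we say so. Under the standard semantics used there, a finite set $S$ labeled according to $L$ represents

$$H_\sigma(L,S)=\Big\{u\in X \;\Big|\; \max_{w\in S\cap L}\sigma(w,u)>\max_{v\in S\setminus L}\sigma(v,u)\Big\}.$$

We say that $S$ **misclassifies** $u$ if $L$ and $H_\sigma(L,S)$ disagree on $u$.

**Definition 1.** *For $m\ge1$, let $\mathrm{err}_m(\sigma,L)$ be the supremum, over all distributions $D$ on $X$, of the probability that $\{s_1,\dots,s_m\}$ misclassifies $u$, where $s_1,\dots,s_m,u$ are drawn independently from $D$. A class $\mathcal C$ is **learnable from random cases** (learnable, for short) with respect to $\sigma$ iff $\sup_{L\in\mathcal C}\mathrm{err}_m(\sigma,L)\to0$ as $m\to\infty$.*

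This is distribution-free PAC learning by the learner that stores every case.

A measure is **reflexive** if $\sigma(u,u)>\sigma(w,u)$ whenever $w\ne u$. It is **tie-free** if every $\sigma(\cdot,u)$ is injective and positive. A tie-free measure gives each query the label of the most similar case, so that $\mathrm{err}_m(\sigma,L)=\mathrm{err}_m(\sigma,\bar L)$.

**Definition 2.** *Let $f:X\to\mathbb Q\cap(0,1)$ be an injection none of whose values is the midpoint of two others. Then $\lambda_f(w,u)=1-|f(w)-f(u)|$ is a **line measure**.*

*For a linear order $<$ on $X$, let $\mathrm{alt}_<(L)$ be the supremum of all $k$ for which there are $x_0<\dots<x_k$ such that $L$ separates every two consecutive ones. We set $\mathrm{alt}(\mathcal C)=\min_<\sup_{L\in\mathcal C}\mathrm{alt}_<(L)$.*

Line measures are symmetric, reflexive, and tie-free. Every linear order on $X$ is induced by some such $f$: place the strings one by one, avoiding finitely many values each time. If the order is computable, so is this $f$.

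Our lower bounds use sets whose members cannot help to classify one another. They are close relatives of the independent sets of class cover catch digraphs (cf. [DP06]).

**Definition 3.** *Fix $\sigma$ and $L$.*

- *A finite set $A\subseteq L$ is **isolated** iff every $u\in A$ has a witness $v\in\bar L$ with $\sigma(v,u)\ge\max_{w\in A\setminus\{u\}}\sigma(w,u)$.*
- *A finite set $B\subseteq\bar L$ is **strictly isolated** iff every $u\in B$ has a witness $v\in L$ with $\sigma(v,u)>\max_{w\in B\setminus\{u\}}\sigma(w,u)$.*

*Let $\alpha(L)$ be the supremum of the sizes of isolated sets, and let $\gamma(L)$ be the supremum of the sizes of sets of either kind.*

For proper $L$ we have $1\le\alpha(L)\le\gamma(L)$. Restricting the domain increases none of $\alpha$, $\gamma$, and $\mathrm{err}_m$. The next lemma collects elementary sampling estimates. Part (b) is the usual leave-one-out argument (cf. [HLW94]).

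**Lemma 1.**

- (a) *$\mathrm{err}_m(\sigma,L)\ge\frac1{12}\min\{1,\gamma(L)/m\}$.*
- (b) *Let $\sigma$ be reflexive. If every finite $S$ with $|S|\ge2$ has at most $k$ members $u$ that are misclassified by $S\setminus\{u\}$, then $\mathrm{err}_m(\sigma,L)\le k/(m+1)$.*
- (c) *If $f$ induces the order $<$, then*
$$\tfrac1{24}\min\{1,\mathrm{alt}_<(L)/m\}\le\mathrm{err}_m(\lambda_f,L)\le 2\,\mathrm{alt}_<(L)/(m+1).$$

*Proof.* (a) Assume $\gamma(L)\ge1$. Both notions of isolation pass to subsets, so there is a set $A$ of one of the two kinds with $|A|=\min\{\gamma(L),m\}$. Give each member mass $1/(2m)$, fix one witness per member, and spread the remaining mass evenly over the witnesses. Each witness receives at least $1/(2m)$.

A sample that misses $u\in A$ and contains its witness misclassifies $u$. The sample misses $u$ with probability at least $1/2$. Given that, it contains the witness with probability at least $1-\exp(-1/2)>1/3$. Thus, the error is at least $|A|/(12m)$.

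(b) Draw $m+1$ strings, and select one of the draws at random as the query. A string drawn more than once is classified correctly. Among the strings drawn once, at most $k$ are misclassified.

(c) If $S\setminus\{u\}$ misclassifies $u$, then $L$ separates $u$ from a neighbor in the ordered set $S$. So (b) gives the upper bound. Conversely, the members of $L$ in an alternating sequence $x_0<\dots<x_k$, $k\ge1$, form an isolated set, each witnessed by its nearest neighbor in the sequence. Hence $\alpha(L)\ge\mathrm{alt}_<(L)/2$, and (a) applies. $\square$

Section 4 needs three known results. A set of vertices of a digraph is **independent** if no edge joins two of them.

**Proposition 1** ([GM60]). *The vertices of a finite digraph whose largest independent set has size $k$ can be partitioned into at most $k$ directed paths.*

**Proposition 2** (swap rounding, [CVZ10]). *For every random spanning tree $T$ of a finite graph there is a random spanning tree $T'$ such that $\Pr[|T'\cap F|\ge3M]\le\exp(-M)$ for every edge set $F$ and every $M\ge\mathbb E|T\cap F|$.*

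**Proposition 3** ([Sau72]). *A class of VC dimension at most $d$ over $n$ points has at most $(n+1)^d$ members.*

## 3 Reduction to a Line

We now extract from an arbitrary measure a single order that serves all languages at once. The construction contracts cycles of nearest neighbors, as in Edmonds' branching algorithm [Edm67], and patches cycles into a tour, as in [FGM82]. An analysis by rounds of halving would lose a factor $\log|X|$. We avoid this loss by routing each cycle through the *endpoints* of the nearest neighbor arcs, which makes a parity argument available.

**Theorem 2.** *For every similarity measure $\sigma$ there is a linear order $<$ on $X$ such that every proper language $L$ satisfies*
$$\mathrm{alt}_<(L)\le2\big(\alpha(L)+\alpha(\bar L)-1\big).$$
*For finite $X$, the order can be computed from the table of $\sigma$ in polynomial time.*

*Proof.* First, let $X$ be finite. We maintain a partition of $X$ into **clusters**. When a cluster $K\ne X$ is created, we fix any $x_K\in K$ and a string $y_K\in X\setminus K$ maximizing $\sigma(\cdot,x_K)$ over $X\setminus K$. Figure 1 describes the construction.

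---

1. Start with the singleton clusters and the edgeless multigraph $\Gamma$ on $X$.
2. **While** there are at least two current clusters:
   - find distinct current clusters $K_1,\dots,K_r$ with $y_{K_i}\in K_{i+1}$ for all $i$ (indices modulo $r$);
   - for each $i$, add the edge $\{y_{K_{i-1}},y_{K_i}\}$ to $\Gamma$, and call it the *edge of $K_i$*;
   - replace $K_1,\dots,K_r$ by their union, which becomes their *parent*.
3. Order $X$ by first visits along an Euler tour of $\Gamma$.

---

Figure 1: From a similarity measure to a linear order.

Sending each current cluster $K$ to the one containing $y_K$ defines a map without fixed points. So the required cycle exists, and $r\ge2$. The new edges form a cycle with exactly one vertex in each $K_i$, consisting of two parallel edges if $r=2$. By induction, every cluster is connected in $\Gamma$ and all degrees are even. Hence, the Euler tour exists. The order is a subsequence of the tour, so $\mathrm{alt}_<(L)$ is at most the number of edges of $\Gamma$ cut by $L$.

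Fix a proper $L$. Call a cluster $K$ **exposed** if it is pure and $L$ separates $x_K$ from $y_K$. Call it **marked** if it is mixed or exposed.

**Observation 1.** The edge of an unmarked cluster $K_i$ is not cut.

Indeed, $y_{K_{i-1}}$ and $x_{K_i}$ both lie in the pure set $K_i$, and $y_{K_i}$ has the label of $x_{K_i}$.

**Observation 2.** The marked clusters form a tree with root $X$ whose leaves are exactly the exposed clusters.

The parent of $K$ contains both $K$ and $y_K$. Thus, the parent of a marked cluster is mixed, and an exposed cluster has no marked child. Conversely, if no child of a cluster is marked, then all its children are pure and each has the label of the next, so the cluster is pure. Hence, every mixed cluster has a marked child.

Now let $K$ be a mixed cluster with $c(K)\ge1$ marked children. By Observation 1, at most $c(K)$ edges of the cycle added for $K$ are cut. The number of cut edges on a cycle is even. So it is $0$ if $c(K)=1$, and it is at most $2(c(K)-1)$ in any case. The cycle added for a pure cluster is not cut at all. If there are $q$ exposed clusters, Observation 2 therefore bounds the total number of cut edges by
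$$2\sum_{K\text{ mixed}}(c(K)-1)=2(q-1).$$

By Observation 2, the exposed clusters are pairwise disjoint. Consequently, the strings $x_K$ of the exposed clusters $K\subseteq L$ form an isolated set. The witness of $x_K$ is $y_K$, because all the other members lie outside $K$. The same holds for $\bar L$. Thus $q\le\alpha(L)+\alpha(\bar L)$, which settles the finite case.

If $X$ is infinite, apply the finite case to increasing finite sets whose union is $X$. By a diagonal argument, along some subsequence the relative position of every pair of strings stabilizes. Every finite alternating sequence in the limit order occurs in one of the finite orders, and so it obeys the bound. $\square$

**Corollary 3.** *For every similarity measure $\sigma$ there is a line measure $\lambda$ such that, for all $L$ and $m$,*
$$\mathrm{err}_m(\lambda,L)\le48\big(\mathrm{err}_m(\sigma,L)+\mathrm{err}_m(\sigma,\bar L)\big).$$
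*If $\sigma$ is tie-free, then $\mathrm{err}_m(\lambda,L)\le96\,\mathrm{err}_m(\sigma,L)$.*

*Proof.* Let $\lambda$ induce the order of Theorem 2. Its error is $0$ unless $L$ is proper. For proper $L$, Lemma 1(c) bounds it by
$$\min\{1,4(\alpha(L)+\alpha(\bar L))/m\}\le4\min\{1,\alpha(L)/m\}+4\min\{1,\alpha(\bar L)/m\}.$$
Now apply Lemma 1(a) to $L$ and $\bar L$. $\square$

**Corollary 4.** *For every class $\mathcal C$, the following are equivalent:*

1. *$\mathcal C$ is learnable with respect to some line measure.*
2. *$\mathcal C$ is learnable with respect to some tie-free measure.*
3. *$\mathcal C\cup\{\bar L\mid L\in\mathcal C\}$ is learnable with respect to some measure.*
4. *$\mathrm{alt}(\mathcal C)<\infty$.*

*Moreover, some line measure has error at most $2\,\mathrm{alt}(\mathcal C)/(m+1)$ on all of $\mathcal C$. If $\sigma$ is tie-free or $\mathcal C$ is closed under complement, then*
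$$\sup_{L\in\mathcal C}\mathrm{err}_m(\sigma,L)\ge\tfrac1{48}\min\{1,\mathrm{alt}(\mathcal C)/m\}.$$

*Proof.* Lemma 1(c) gives the upper bound and $(4)\Rightarrow(1)$. The implications $(1)\Rightarrow(2)\Rightarrow(3)$ are immediate. By Lemma 1(a), the order of Theorem 2 satisfies
$$\min\{1,\mathrm{alt}_<(L)/m\}\le24\big(\mathrm{err}_m(\sigma,L)+\mathrm{err}_m(\sigma,\bar L)\big).$$
This gives the lower bound and $(3)\Rightarrow(4)$. $\square$

Voting does not beat the line either. Let $\sigma$ be tie-free, and classify by a majority of the $q\le m/5$ most similar draws, counted with multiplicity. Take an isolated set of size $t=\min\{\alpha(L),\lfloor m/(5q)\rfloor\}$. Give each member mass $q/(4m)$, and give all remaining mass to the witnesses, at least $4q/m$ each.

By Markov's inequality, a member is drawn at least $q/2$ times with probability at most $1/2$. By Chebyshev's inequality, its witness is drawn fewer than $q$ times with probability at most $4/9$. If neither happens, the member is outvoted. So the error is at least $tq/(72m)\ge\frac1{720}\min\{1,\alpha(L)/m\}$, and likewise with $\alpha(\bar L)$. Hence, the line measure of Corollary 3 is within an absolute constant factor of all these voting rules as well.

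## 4 The Power and the Limitations of Ties

Corollary 3 compares the line with the errors on both $L$ and $\bar L$. This cannot be avoided, since ties let a query take the conjunction of the labels of many cases. Let $\Sigma=\{a,b\}$, and let $P_w$ be the set of prefixes of $w$, including $\varepsilon$ and $w$. The class of all $P_w$ has VC dimension 1. Two strings are **incomparable** if neither is a prefix of the other.

**Theorem 5.**

1. *There is a computable measure $\sigma$ on $\Sigma^*$ such that $\mathrm{err}_m(\sigma,\overline{P_w})\le3/(m+1)$ for all $w$ and $m$.*
2. *For every $t\ge1$ and every measure on the domain $\Sigma^{\le2t}$, there is a $w\in\Sigma^{2t}$ with $\gamma(P_w)\ge t/2$. Hence, $\{P_w\mid w\in\Sigma^*\}$ is not learnable with respect to any measure.*

*Proof.* (1) For $v=v_1\cdots v_k$, let $\psi(v)=\frac14\big(1+\sum_ic(v_i)3^{-i}\big)$, where $c(a)=1$ and $c(b)=2$. The function $\psi$ is strictly increasing in the dictionary order, with values in $[1/4,1/2)$. Say that $v$ is *left of* $u$ if the two are incomparable and $v$ comes first in that order. We set
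$$\sigma(v,u)=\begin{cases}1,&\text{if }v=u,\\ 1/2,&\text{if $u$ is a proper prefix of $v$},\\ \psi(v),&\text{if $v$ is left of $u$},\\ 0,&\text{otherwise.}\end{cases}$$

Let $S$ be finite and labeled according to $\overline{P_w}$. Call $u\in S$ *terminal* if $S$ contains no proper extension of it. We examine how $S\setminus\{u\}$ classifies $u$.

*Case 1.* $u$ is negative.

Unless $u$ is the longest negative member of $S$, it has a negative extension in $S$. That extension has the largest available similarity and wins all ties.

*Case 2.* $u$ is positive and not terminal.

The most similar cases are the extensions of $u$, and they are all positive.

*Case 3.* $u$ is positive and terminal.

Every extension of a string left of $u$ is again left of $u$. So, unless $u$ is the first terminal string in dictionary order, its unique most similar case is the preceding terminal string. At most one terminal string is negative.

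Case 1 contributes at most one error, Case 2 none, and Case 3 at most two. Lemma 1(b) applies.

(2) Start with $z=\varepsilon$ and $A=B=\emptyset$, and repeat the following step $t$ times. Put $u=za$, and let $M$ be the largest value of $\sigma(v,u)$ over all $v$ incomparable with $u$.

- If some proper prefix $p$ of $u$ satisfies $\sigma(p,u)>M$, add $u$ to $B$ and replace $z$ by $zba$.
- Otherwise, add $u$ to $A$. Choose a proper extension $v$ of $u$ maximizing $\sigma(v,u)$, and replace $z$ by the one of $ua$, $ub$ that is not a prefix of $v$.

Let $w$ be the final value of $z$. The members of $B$ are pairwise incomparable and lie outside $P_w$, whereas the chosen prefixes $p$ lie in $P_w$. So $B$ is strictly isolated.

Next, $A\subseteq P_w$. For $u\in A$, the chosen extension $v$ and all strings incomparable with $u$ lie outside $P_w$. The shorter members of $A$ have similarity at most $M$ to $u$, and the longer ones have similarity at most $\sigma(v,u)$. So $A$ is isolated.

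Since $|A|+|B|=t$, we obtain $\gamma(P_w)\ge t/2$. Non-learnability follows from Lemma 1(a). $\square$

Thus, learnability is not preserved under complementation. By Corollary 4, the class in (1) is not learnable on any line. The gain from ties is nevertheless at most logarithmic.

**Theorem 6.** *Let $|X|=n<\infty$ and $\ell=\lceil\log n\rceil$. For every measure $\sigma$ there is a linear order $<$ such that $\mathrm{alt}_<(L)\le114\,\ell\,\gamma(L)$ for all proper $L$.*

*Proof.* We first encode $\sigma$ in a digraph. Then we find a spanning tree that is good on average over the languages, and finally one that is good for every language.

**Claim 1.** There are a digraph $G$ on $X$ with a root reachable from every vertex and, for each proper $L$, sets $E_L,Z_L\subseteq X$ such that:

- (i) $|E_L|\le\ell\,\gamma(L)$;
- (ii) every independent subset of $Z_L$ has at most $\gamma(L)$ elements;
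- (iii) if $L$ cuts an edge $x\to y$, then $x\in E_L\cup Z_L$, and if in addition $x\in L$, then $x\in E_L$.

We again merge clusters, starting from singletons. Each cluster $K$ has a *leader* $x_K\in K$. For $K\ne X$, let $N(K)$ be the set of *all* maximizers of $\sigma(\cdot,x_K)$ over $X\setminus K$. Among the current clusters, draw an arc $K\to K'$ if $N(K)$ meets $K'$. Choose a strongly connected component with no outgoing arc. It contains at least two clusters, and we merge them.

The leader of a largest child becomes the new leader. The leader $x$ of every other child $K$ *retires*: we put $K(x)=K$ and add to $G$ the edges $x\to y$ for all $y\in N(K)$. Note that the parent of $K(x)$ contains $N(K(x))$ and has at least $2|K(x)|$ elements.

By induction, every member of a cluster can reach its leader in $G$. Indeed, in a merge one follows a path of arcs to the chosen largest child, moving within each child to its leader. So the leader of $X$ is a root.

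Fix $L$. Call a cluster $K$ *leaking* if $K\subseteq L$ and $N(K)\not\subseteq L$. The leaders of pairwise disjoint leaking clusters form an isolated set. Moreover, every mixed cluster contains a leaking one. To see this, take a minimal mixed cluster inside it. Its children are pure, carry both labels, and are strongly connected, so some arc leads from a positive to a negative child.

Let $E_L$ consist of the retired $x$ for which $K(x)$ contains or equals a leaking cluster. Let $Z_L$ consist of the retired $x$ with $K(x)\subseteq\bar L$ and $N(K(x))\cap L\ne\emptyset$. Property (iii) follows by distinguishing whether $K(x)$ is mixed, inside $L$, or inside $\bar L$.

The number $\lfloor\log|K(x)|\rfloor$ takes at most $\ell$ values. Clusters $K(x)$ with the same value are pairwise disjoint, since proper inclusion at least doubles the size. So each value accounts for at most $\alpha(L)$ members of $E_L$, which proves (i).

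For (ii), let $I\subseteq Z_L$ be independent with $|I|\ge2$, and let $x,x'\in I$ be distinct. If $x'\in K(x)$, then $x'$ retired inside $K(x)$. This gives $N(K(x'))\subseteq K(x)\subseteq\bar L$, contradicting $x'\in Z_L$. Hence $x'\notin K(x)$, and by independence $x'\notin N(K(x))$. Any $v\in N(K(x))\cap L$ therefore satisfies $\sigma(v,x)>\sigma(x',x)$. So $I$ is strictly isolated, and Claim 1 follows.

For a tree $T$ with vertex set $X$, let $\mathrm{cut}(T,L)$ be the number of its edges cut by $L$.

**Claim 2.** Let $L$ be a random proper language, and let $\kappa=\mathbb E\,\gamma(L)$. Then some tree $T$ with vertex set $X$ satisfies $\mathbb E\,\mathrm{cut}(T,L)\le19\,\ell\,\kappa$.

Define the *length* $d(x,y)$ of an edge to be the probability that $L$ cuts it. Put
$$\eta(x)=\Pr[x\in E_L],\qquad\zeta(x)=\Pr[x\in Z_L],\qquad g(x)=\Pr[x\notin L].$$
By Claim 1, $\sum_x\eta(x)\le\ell\kappa$, and $\sum_{x\in I}\zeta(x)\le\kappa$ for every independent set $I$. Furthermore, every edge $x\to y$ of $G$ satisfies
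$$|g(x)-g(y)|\le d(x,y)\le\eta(x)+\zeta(x),\tag{A}$$
$$d(x,y)=g(x)-g(y)+2\Pr[x\in L,\ y\notin L]\le g(x)-g(y)+2\eta(x).\tag{B}$$

Call $x$ *light* if $\zeta(x)\le\max\{\eta(x),1/n\}$. By (A), an edge leaving a light vertex $x$ has length at most $2\eta(x)+1/n$. Every other vertex has a *scale* $s\in\{1,1/2,\dots,2^{1-\ell}\}$, defined by $s/2<\zeta(x)\le s$. The edges leaving it have length less than $2s$.

Divide the vertices of scale $s$ into cells, indexed by $\lfloor g(x)/(2s)\rfloor$. (This slicing resembles the classical count of cross-free families by set size, cf. [KPT19].) By (A), no edge joins cells whose indices differ by two or more. Choose a largest independent set in each cell. Their union over the even cells is independent, so it has at most $2\kappa/s$ elements. The same holds for the odd cells.

By Proposition 1, the vertices of scale $s$ are therefore partitioned into at most $4\kappa/s$ directed paths, each within one cell. Summing (B) along such a path $Q$ bounds its length by $2s+2\sum_{x\in Q}\eta(x)$.

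These paths, over all scales, and the light singletons partition $X$. After contracting each part, the root is still reachable from everywhere. So we can select one edge of $G$ leaving each part other than the root's in such a way that the selected edges and the paths connect $X$. Their total length is at most
$$\sum_s\frac{4\kappa}{s}(2s+2s)+2\sum_x\eta(x)+1\le16\ell\kappa+2\ell\kappa+1\le19\ell\kappa.$$
Any spanning tree of this graph proves Claim 2.

It remains to pass to a single tree by duality and rounding (cf. [Har09] for this approach to crossing numbers). Given a distribution $\nu$ on proper languages, apply Claim 2 to the distribution proportional to $\nu(L)/\gamma(L)$. This yields a tree with $\mathbb E_\nu[\mathrm{cut}(T,L)/\gamma(L)]\le19\ell$. By the minimax theorem, there is a random tree $T$ with $\mathbb E\,\mathrm{cut}(T,L)\le19\ell\gamma(L)$ for every proper $L$. Proposition 2 gives a random tree $T'$ with
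$$\Pr[\mathrm{cut}(T',L)\ge57\ell\gamma(L)]\le\exp(-19\ell\gamma(L)).$$

The proper languages with $\gamma(L)=k$ have VC dimension at most $4k$. To see this, let them shatter a set $Y$ with $|Y|\ge2$, and let $h(u)$ maximize $\sigma(\cdot,u)$ over $Y\setminus\{u\}$. A uniformly random subset of $Y$ contains, on average, $|Y|/4$ strings $u$ for which it omits $h(u)$. These strings form an isolated set for any language with that trace on $Y$. Hence $|Y|\le4k$.

By Proposition 3, there are at most $(n+1)^{4k}\le2^{8\ell k}$ such languages. Since $\sum_{k\ge1}2^{8\ell k}\exp(-19\ell k)<1$, some tree has fewer than $57\ell\gamma(L)$ cut edges for every proper $L$. Order $X$ by first visits in a depth-first traversal of this tree. The traversal uses each edge twice, and the theorem follows. $\square$

**Corollary 7.** *For every measure $\sigma$ on $n$ strings there is a line measure $\lambda$ such that, for all $L$ and $m$,*
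$$\mathrm{err}_m(\lambda,L)\le2736\,\lceil\log n\rceil\,\mathrm{err}_m(\sigma,L).$$
*The order $\log n$ is optimal.*

*Proof.* The inequality follows from Theorem 6 and Lemma 1(a), (c).

For optimality, restrict the measure $\sigma$ of Theorem 5(1) to $\Sigma^{\le2t}$, so that $n=2^{2t+1}-1$, and let $m\ge t$. By Theorem 5(2), for every line measure $\lambda$ there is a $w$ with
$$\mathrm{err}_m(\lambda,\overline{P_w})=\mathrm{err}_m(\lambda,P_w)\ge\frac t{24m}\ge\frac t{72}\,\mathrm{err}_m(\sigma,\overline{P_w}).\qquad\square$$

## 5 Computable Similarity Measures

Theorem 2 is effective on finite domains, but it reaches $\Sigma^*$ by compactness. We show that this step cannot be made effective, even for indexable classes. Recall that these are the classes of non-empty languages having an enumeration with uniformly decidable membership.

**Theorem 8.** *There are an indexable class $\mathcal C$ of finite languages and a computable tie-free measure $\sigma$ on $\Sigma^*$ such that $\mathrm{err}_m(\sigma,L)\le7/(m+1)$ for all $L\in\mathcal C$ and all $m$, whereas $\mathcal C$ is not learnable with respect to any computable line measure.*

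*Proof.* Let $(\varphi_e)_{e\in\mathbb N}$ enumerate the partial computable functions from $\Sigma^*$ to $\mathbb Q$. We partition $\Sigma^*$ into *regions* $R_0,R_1,\dots$, each built from successive *groups*. A group is a list $g_1,\dots,g_s$ of the first strings not yet used. To *label* a group means to split it into a non-empty initial part, the *head*, and a non-empty final part, the *tail*, and to declare one of them positive and the other negative.

At stage $t$, open $R_t$ with a group of two strings. Then do the following for each $e\le t$ such that $\varphi_e$ halts within $t$ steps on all current members of $R_e$:

- label the newest group of $R_e$;
- enumerate the set of positive strings of $R_e$ into $\mathcal C$;
- add to $R_e$ a new group of $|R_e|+2$ strings.

The class $\mathcal C$ is indexable, since its members are enumerated as explicit non-empty finite sets.

If $\varphi_e$ is injective on the current $R_e$, we choose the labeling so that the number of label changes along $R_e$, ordered by $\varphi_e$, increases. Otherwise, we label arbitrarily. The increase is possible because, by the size of the group, some two of its strings have no older string between them. A split can give these two any pair of opposite labels. If there is an older string on their left, give the left one of the pair the label opposite to that of the nearest such string. This creates two changes where there was at most one. If there is no such string, the pair adds a change anyway.

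Suppose that $\lambda_f$ is computable. Then $f$ is computable, as it is determined by two of its values and the distances to them. Say $f=\varphi_e$. The languages enumerated for $R_e$ have unbounded alternation in the order induced by $f$. By Lemma 1(c), $\mathcal C$ is not learnable with respect to $\lambda_f$.

Next, we define $\sigma$. Each $u\in R_e$ keeps a list of its region, most similar first. When a group $g_1,\dots,g_s$ is created, the lists are updated as follows.

- The list of $g_i$ is $g_i,\dots,g_s,g_1,\dots,g_{i-1}$, followed by the older strings of the region.
- Each older $u$ inserts the new group as a block, directly before the first entry whose label differs from that of $u$. It uses the order $g_1,\dots,g_s$ if $u$ lies in a head, and the reverse order if $u$ lies in a tail.

After its own region, $u$ ranks $R_{e+1},R_{e+2},\dots$ and finally $R_0,\dots,R_{e-1}$, each in length-lexicographic order. This ranking is decidable uniformly in $u$, since relative positions never change. So it is realized by a computable, reflexive, tie-free measure $\sigma$.

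Let $L$ be enumerated for $R_e$. Call the groups of $R_e$ labeled by then *early*, and its other groups *late*. Say that $u$ *covers* $v$ if $L$ separates $u$ neither from $v$ nor from any string that $u$ ranks before $v$.

**Claim.** $\Sigma^*$ is the union of seven sets within each of which, of any two strings, one covers the other.

Four sets consist of the early strings, sorted by label and by membership in a head or a tail. Insertions never disturb an initial segment of the list of $u$ whose entries carry the label of $u$. Hence, within one head or tail, $g_i$ covers $g_j$ for $i<j$. Now let $u$ and $v$ belong to the same one of the four sets, with $u$ in an older group. Then $u$ inserted the group of $v$ directly behind such an initial segment, beginning with the part that contains $v$. So $u$ covers $v$.

The fifth set consists of the late strings. Every string ranks its own group and all younger groups of its region before the older ones. For a late string, these groups are disjoint from $L$, so it covers all their members.

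The last two sets are $\bigcup_{i<e}R_i$ and $\bigcup_{i>e}R_i$. Within either, $u\in R_i$ covers $v\in R_j$ whenever $i\le j$. This proves the claim.

If $u\in S$ covers another member of $S$, then $S\setminus\{u\}$ classifies $u$ correctly. So each of the seven sets contains at most one misclassified member of $S$, and Lemma 1(b) completes the proof. $\square$

## 6 Application: Containment Decision Lists

A containment decision list (CDL) classifies a string by the first of its patterns that occurs in it as a substring, with a default label if none does (cf. [GJLS97]). Let $\Sigma=\{a,b\}$ and $C_u=\Sigma^*u\Sigma^*$. Both $C_u$ and $\overline{C_u}$ are accepted by CDLs with one pattern. The preceding theorems reduce lower bounds for all similarity measures to counting.

**Corollary 9.** *Each of the classes $\{C_{a^i}\mid i\ge1\}$ and $\{C_{b^i}\mid i\ge1\}$ is learnable with respect to a computable line measure. Their union is not learnable with respect to any measure.*

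*Proof.* If the strings are ordered by the length of their longest run of $a$'s, every $C_{a^i}$ has one alternation. The second class is symmetric.

For the union, consider the $N^2$ strings $a^ib^j$ with $1\le i,j\le N$. Any two are separated by one of the $2(N-1)$ languages $C_{a^i},C_{b^i}$, $2\le i\le N$. So, in every order, one of these languages has at least $(N+1)/2$ alternations. By Theorem 6, for every measure one of them satisfies $\gamma(L)=\Omega(N/\log N)$. As $N$ is arbitrary, Lemma 1(a) applies. $\square$

**Corollary 10.** *Fix $0<\epsilon<1/48$. The least $m$ for which some measure has error at most $\epsilon$ on all CDLs with patterns of length at most $r$ is $2^{2^{\Theta(r)}}$. The same holds for CDLs with only one such pattern.*

*Proof.* Both classes are closed under complement, so by Corollary 4 it suffices to estimate $\mathrm{alt}$. Grouping the strings by their sets of substrings of length at most $r$ gives the upper bound $2^{2^{r+1}}$.

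For the lower bound, let $s=\lfloor(r-5)/2\rfloor$. For $z\in\Sigma^s$, put $u_z=bb\,a\,z_1\,a\,z_2\cdots a\,z_s\,a\,bb$. In a concatenation of such blocks, $bba$ occurs only at the beginning of a block. So the concatenation contains $u_z$ iff $u_z$ is one of its blocks. This gives $2^{2^s}$ strings that are pairwise separated by the $2^s$ languages $C_{u_z}$. In every order, one of these languages has at least $(2^{2^s}-1)/2^s$ alternations. $\square$

For comparison, there are only $2^{O(r)}$ such lists with one pattern. A learner that outputs a consistent one needs $O(r)$ examples for fixed $\epsilon$.

## 7 Conclusions

With hand-picked cases, a tailored similarity measure can handle every indexable class. With random cases, every tie-free measure is matched up to a constant factor by distance on a line, for all targets and sample sizes at once. This determines the learnable classes and the optimal error for tie-free measures, and also for arbitrary measures on classes closed under complement. Two advantages of general measures remain. Ties can gain a factor logarithmic in the size of the domain, and no more. A computable measure can also succeed where every suitable line is non-computable.

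We have not obtained an exact combinatorial description of the classes that are learnable only by means of ties. Also, the results concern learners that keep all their cases, and selecting cases is strictly more powerful. For example, let $\sigma(w,u)=1$ if $u$ is a prefix of $w$, and $0$ otherwise. Keeping only the longest positive case then learns all $P_w$ with error at most $1/(m+1)$, in contrast to Theorem 5. We leave open whether selecting learners have a simple universal geometry of their own.
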